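# A Forward Proof of the Meta Dynamic Programming Theorem for Signalling and Control of POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the meta dynamic programming theorem of Charalambous, Louka and Stavrou, with misprints in its statement corrected. The theorem concerns maximizing directed information through a partially observable Markov decision process (POMDP) under an average cost constraint. The setting is theirs: a finite horizon, Polish spaces, an observation kernel with a density, and a nonnegative measurable cost. The key step is one forward pass that turns an arbitrary strategy into a separated one, with the same expected cost and at least as much information at every stage. Separation therefore needs no value function, Lagrange multiplier or choice of maximizers. The dynamic programming equations and the verification theorem come from splitting a strategy at its first stage. If the constrained optimum is finite and attained, and the equations use a Lagrange multiplier of the constraint, then a separated optimal strategy attains their suprema almost surely.

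## I. Introduction

A controller that sees only noisy measurements can base its decisions on the posterior law $\Xi_t$ of the hidden state [3]. When its actions must also carry a message, a second observer enters the problem. The receiver sees the outputs but not the actions, so it knows $\Xi_t$ only through a conditional law $\widehat\Xi_t$. A strategy is *separated* if it uses the past only through $(\Xi_t,\widehat\Xi_t)$.

These two statistics were used by Tatikonda and Mitter [2] for finite-alphabet Markov channels; see [4] for unifilar channels. The route in [2, Sec. 7] introduces a partially observed decision problem with control constraints, proves it equivalent to the capacity problem, and converts it into a fully observed problem. Charalambous, Louka and Stavrou [1] treat Polish spaces and a cost constraint. Their main result [1, Thm. 3.6] gives dynamic programming (DP) equations on the meta state $\widehat\Xi_t$, separation, and verification. Their proof first replaces the past actions by $\Xi_t$. It then replaces the past outputs by $\widehat\Xi_t$, through backward induction on the maximizers of the DP equations. On general spaces, that induction needs the maximizers to exist and to depend measurably on the meta state.

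We make both replacements at once, forward in time and before any optimization. Two ingredients are borrowed. Derman and Strauch [5] replace a strategy by its conditional law given a state, which preserves the one-time marginals. Sabag, Permuter and Pfister [6] bound directed information by conditioning on a recursively computed summary of the outputs, and show that the resulting rate is achievable when the summary is consistent with Bayes' rule. Related achievable bounds for channels with finite output memory appear in [7]. The step added here is to build the summary from the given strategy so that consistency holds automatically. Our argument for the DP equations is classical, including the indexing of strategies by the measures they induce [8], [9].

### A. Main Contributions

In the setting of [1], we obtain the following.

- One application of the chain rule, valid for any summary of the outputs, accounts for both information states (Lemma 3.2).
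- Every strategy is dominated stage by stage by an explicit separated strategy, with an exact formula for the gain (Theorem 3.3). This applies to the constrained problem directly, whether or not an optimum exists.
- All parts of [1, Thm. 3.6], read as explained in Remark 3.6, are proved without continuity or compactness assumptions (Theorem 3.5). No result of [1] or [2] is used.

Section II sets up the problem, Section III contains the proofs, and Section IV concludes.

## II. POMDPs and the Signalling Problem

### A. Notation

All spaces are Polish, and all kernels are Borel. The space $\mathcal M(E)$ of probability measures (PMs) on $E$ carries the weak topology. We write $y_t^j=(y_t,\dots,y_j)$ and $y^j=y_1^j$. For a PM $\mu$ and a kernel $\alpha$, put $(\mu\otimes\alpha)(d\xi,da)=\mu(d\xi)\alpha(da|\xi)$. Conditional mutual information takes values in $[0,\infty]$ and obeys the chain rule [10]
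$$I(B,C;Y|Z)=I(B;Y|Z)+I(C;Y|B,Z).$$

Two textbook facts handle measurability in the DP equations. The proof of separation uses neither.

**(F1)** [9, Prop. 7.27]. There is a kernel $D(da|e,\theta)$, jointly Borel in $e\in E$ and $\theta\in\mathcal M(E\times\mathbb A)$, which for each $\theta$ is a conditional law of $a$ given $e$ under $\theta$.

**(F2)** [9, Props. 7.47 and 7.50]. Let $f:E\times\Theta\to[-\infty,\infty]$ be Borel and let $\rho\in\mathcal M(E)$. Then $F(e)=\sup_\theta f(e,\theta)$ is measurable for the completion of $\rho$. For each $k\ge1$ there is a Borel map $\theta_k:E\to\Theta$ with
$$f(e,\theta_k(e))\ge\min\{F(e),k\}-1/k\quad\text{for $\rho$-almost every } e.$$

### B. Signalling and Control over a Finite Horizon

For $t=1,\dots,n$, the state, action and output are $X_t\in\mathbb X_t$, $A_t\in\mathbb A_t$ and $Y_t\in\mathbb Y_t$. The law $\mathbf P_{X_1}$ is given. Conditionally on all variables generated earlier,
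$$A_t\sim P_t(\cdot|A^{t-1},Y^{t-1}),\qquad Y_t\sim Q_t(\cdot|X_t,A_t),\qquad X_{t+1}\sim S_{t+1}(\cdot|Y_t,X_t,A_t).$$
We take $\mathbb X_{n+1}$ to be a single point. The kernels $P=(P_t)$ form the *strategy*. The cost is $c_n=\sum_t\gamma_t(X_t,A_t)$, where each $\gamma_t\ge0$ is Borel.

For $\kappa\in[0,\infty)$, let $\mathcal P_n(\kappa)$ be the set of strategies with $\mathbf E^Pc_n\le n\kappa$. The problem is
$$C_{FB,n}(\kappa)=\sup_{P\in\mathcal P_n(\kappa)}I^P(A^n\to Y^n),\qquad I^P(A^n\to Y^n)=\sum_{t=1}^nI^P(A^t;Y_t|Y^{t-1}).\tag{II.1}$$

## III. Meta Dynamic Programming by Forward Separation

The following assumption, taken from [1], holds throughout.

**Assumption 3.1 (Absolute continuity).** $Q_t(dy|x,a)=q_t(y|x,a)\,dy$ with $q_t$ Borel, where $dy$ is Lebesgue measure, or counting measure if $\mathbb Y_t$ is countable.

**Step #1:** We compute the effect of conditioning on an arbitrary summary of the outputs.

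Let $\mathbb U_t=\mathcal M(\mathbb X_t)\times\mathbb A_t$. For $u=(\xi,a)\in\mathbb U_t$ and $\nu\in\mathcal M(\mathbb U_t)$, define the output densities and Bayes updates
$$w_t(y|u)=\int q_t(y|x,a)\,\xi(dx),\qquad \mathbf T_{t+1}(y,u)=\frac{\int S_{t+1}(\cdot|y,x,a)\,q_t(y|x,a)\,\xi(dx)}{w_t(y|u)},$$
$$p_t(y|\nu)=\int w_t(y|u)\,\nu(du),\qquad \widehat{\mathbf T}_{t+1}(y,\nu)=\frac{\int\delta_{\mathbf T_{t+1}(y,u)}\,w_t(y|u)\,\nu(du)}{p_t(y|\nu)}.$$
Where a denominator is $0$ or $\infty$, the update is a fixed PM. The information and the cost of $\nu$ are
$$i_t(\nu)=\iint w_t(y|u)\log\frac{w_t(y|u)}{p_t(y|\nu)}\,dy\,\nu(du),\qquad g_t(\nu)=\iint\gamma_t(x,a)\,\xi(dx)\,\nu(d\xi,da).$$
All these maps are Borel, and none depends on a strategy. Set
$$\Xi_1=\mathbf P_{X_1},\qquad U_t=(\Xi_t,A_t),\qquad \Xi_{t+1}=\mathbf T_{t+1}(Y_t,U_t).$$

**Lemma 3.2 (Conditioning on a summary).** Fix a strategy. Let $Z$ be a Borel function of $Y^{t-1}$, and let $N$ be the conditional law of $U_t$ given $Z$.

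**(1)** Given $Z$, the output $Y_t$ has density $p_t(\cdot|N)$. Given $(Z,Y_t)$, the law of $\Xi_{t+1}$ is $\widehat{\mathbf T}_{t+1}(Y_t,N)$.

**(2)** Given $Z$, the mean of $\gamma_t(X_t,A_t)$ is $g_t(N)$, and the mutual information of $U_t$ and $Y_t$ is $i_t(N)$.

**(3)** $\mathbf E\,i_t(N)=I(A^t;Y_t|Y^{t-1})+I(Y^{t-1};Y_t|Z)$.

*Proof.* Put $H_t=(A^t,Y^{t-1})$. Suppose that $X_t$ has law $\Xi_t$ given $(A^{t-1},Y^{t-1})$, as it does for $t=1$. Since $A_t$ is drawn from these data alone, $X_t$ also has law $\Xi_t$ given $H_t$. Hence, given $H_t$,
$$(Y_t,X_{t+1})\sim w_t(y|U_t)\,dy\;\mathbf T_{t+1}(y,U_t)(dx).\tag{III.1}$$
So $X_{t+1}$ has law $\Xi_{t+1}$ given $(A^t,Y^t)$, and by induction these statements hold for all $t$.

The pair $(Z,U_t)$ is a function of $H_t$. Given $Z$, therefore, $(U_t,X_t)$ has law $N(d\xi,da)\,\xi(dx)$, and $(U_t,Y_t)$ has law $N(du)\,w_t(y|u)\,dy$. This gives (2), and Bayes' rule gives (1).

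By (III.1), $I(H_t;Y_t|U_t,Z)=0$. Expanding $I(H_t;Y_t|Z)$ in two ways now yields (3):
$$\mathbf E\,i_t(N)=I(U_t;Y_t|Z)=I(H_t;Y_t|Z)=I(Y^{t-1};Y_t|Z)+I(A^t;Y_t|Y^{t-1}).\qquad\blacksquare$$

Call a strategy *reduced* if it has the form $\pi_t(da|\Xi_t,Y^{t-1})$. For such a strategy, define along every output string
$$\widehat\xi_1=\delta_{\mathbf P_{X_1}},\qquad\nu_t=\widehat\xi_t\otimes\pi_t(\cdot|\cdot,y^{t-1}),\qquad\widehat\xi_{t+1}=\widehat{\mathbf T}_{t+1}(y_t,\nu_t).\tag{III.2}$$
Apply Lemma 3.2(1) inductively with $Z=Y^{t-1}$. It shows that the *meta state* $\widehat\Xi_t=\widehat\xi_t[Y^{t-1}]$ is the law of $\Xi_t$ given $Y^{t-1}$, and that $\nu_t[Y^{t-1}]$ is the law of $U_t$ given $Y^{t-1}$.

The strategy is *separated* if $\pi_t(\cdot|\xi,y^{t-1})=\sigma_t(\cdot|\xi,\widehat\xi_t[y^{t-1}])$ for some kernels $\sigma_t$. Any sequence of such kernels defines a separated strategy through (III.2).

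**Step #2:** We choose a summary $Z_t$ that is the posterior of $\Xi_t$ given $Z_t$ itself. It is the belief of a receiver who, after each update, keeps the new belief and forgets everything else.

**Theorem 3.3 (Forward separation).** For every strategy $P$ there are a separated strategy $\sigma$ and Borel functions $Z_t$ of $Y^{t-1}$ such that, for all $t$,
$$\mathbf E^\sigma\gamma_t(X_t,A_t)=\mathbf E^P\gamma_t(X_t,A_t),$$
$$I^\sigma(A^t;Y_t|Y^{t-1})=I^P(A^t;Y_t|Y^{t-1})+I^P(Y^{t-1};Y_t|Z_t).\tag{III.3}$$
In particular, restricting (II.1) to separated strategies changes neither its value nor whether it is attained.

*Proof.* Start from $Z_1=\delta_{\mathbf P_{X_1}}$. Successively, let $\sigma_t$ be the conditional law of $A_t$ given $(\Xi_t,Z_t)$ under $P$, and put
$$N_t=Z_t\otimes\sigma_t(\cdot|\cdot,Z_t),\qquad Z_{t+1}=\widehat{\mathbf T}_{t+1}(Y_t,N_t).\tag{III.4}$$

*(a) Under $P$, the law of $U_t$ given $Z_t$ is $N_t$.* Suppose $\Xi_t$ has law $Z_t$ given $Z_t$, as it does for $t=1$. Then (a) holds at time $t$ by the choice of $\sigma_t$. By Lemma 3.2(1), $\Xi_{t+1}$ has law $Z_{t+1}$ given $(Z_t,Y_t)$. By the tower property, it has law $Z_{t+1}$ given $Z_{t+1}$ alone. This closes the induction.

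*(b) Under $\sigma$, the law of $U_t$ given $Y^{t-1}$ is $N_t$.* Indeed, (III.4) is the recursion (III.2) for $\sigma$.

*(c) The pair $(Z_t,\Xi_t)$ has the same law under $P$ and $\sigma$.* The initial values agree. Under either strategy, $A_t$ has law $\sigma_t$ given $(Z_t,\Xi_t)$, and by (III.1), $Y_t$ has density $w_t(\cdot|U_t)$ given $(Z_t,U_t)$. The next pair is the same function of $(Z_t,U_t,Y_t)$ in both cases, so (c) follows by induction.

By (c), $\mathbf E^\sigma g_t(N_t)=\mathbf E^Pg_t(N_t)$ and $\mathbf E^\sigma i_t(N_t)=\mathbf E^Pi_t(N_t)$. Evaluate the left sides by Lemma 3.2 with $Z=Y^{t-1}$, using (b). Evaluate the right sides with $Z=Z_t$, using (a). The results are the two stated identities. $\blacksquare$

**Step #3:** We introduce the value process of [1, Def. 3.5] and write its payoff recursively. Fix $\lambda\in[0,\infty)$, which we omit from the notation.

**Definition 3.4 (Meta value process).** For a reduced strategy $\pi$, let
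$$J_t^\pi(y^{t-1})=\sum_{j=t}^nI^\pi(U_j;Y_j|Y_t^{j-1},Y^{t-1}=y^{t-1})-\lambda\,\mathbf E^\pi\Big\{\sum_{j=t}^n\gamma_j(X_j,A_j)\Big|Y^{t-1}=y^{t-1}\Big\}.\tag{III.5}$$
With $\pi_1,\dots,\pi_{t-1}$ fixed, optimal or not, put
$$\mathcal V_t(y^{t-1})=\sup_{\pi_t,\dots,\pi_n}J_t^\pi(y^{t-1}).$$
As usual, $\lambda$ is a *Lagrange multiplier of the constraint* if $\mathcal V_1+\lambda n\kappa=C_{FB,n}(\kappa)<\infty$.

A *tail* at time $t$ is a sequence $\tau$ of kernels $\tau_j(da|\xi,y_t^{j-1})$, $j=t,\dots,n$. Equivalently, it is a first kernel $\alpha(da|\xi)$ together with tails $\tau^y$ at time $t+1$, jointly Borel in the first output $y$. Put $r_t=i_t-\lambda g_t$ and $L_{n+1}=0$. For $\mu\in\mathcal M(\mathcal M(\mathbb X_t))$, define
$$L_t(\mu,\tau)=r_t(\nu)+\int L_{t+1}\big(\widehat{\mathbf T}_{t+1}(y,\nu),\tau^y\big)\,p_t(y|\nu)\,dy,\qquad\nu=\mu\otimes\alpha.\tag{III.6}$$
Thus $L_t(\mu,\tau)$ is the iterated expectation of $\sum_{j\ge t}r_j(\nu_j)$ when (III.2) is started from $\widehat\xi_t=\mu$. In $r_t$ and in the recursions we use $0\cdot\infty=0$ and $\infty-\infty=-\infty$, so that sums and integrals are always defined and are monotone.

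Apply Lemma 3.2(1),(2) with $Z=Y^{j-1}$. The outputs have successive densities $p_j(\cdot|\nu_j)$, and the two terms of (III.5) are the conditional means of $\sum_j i_j(\nu_j)$ and $\lambda\sum_j g_j(\nu_j)$. Hence
$$J_t^\pi(y^{t-1})=L_t\big(\widehat\xi_t[y^{t-1}],\pi^{y^{t-1}}\big),\tag{III.7}$$
where $\pi^{y^{t-1}}$ is the tail obtained by fixing $y^{t-1}$ in $\pi_t,\dots,\pi_n$. We use (III.7) as the version of the conditional payoff at every $y^{t-1}$. It also defines the payoff when both terms of (III.5) are infinite, a case left undefined in [1].

**Step #4:** We prove the main theorem. Put $V_t(\mu)=\sup_\tau L_t(\mu,\tau)$, $V_{n+1}=0$, and
$$G_t(\mu,\alpha)=r_t(\nu)+\int V_{t+1}\big(\widehat{\mathbf T}_{t+1}(y,\nu)\big)\,p_t(y|\nu)\,dy,\qquad\nu=\mu\otimes\alpha.$$
The proof shows that the integrand is measurable for the completed output law.

**Theorem 3.5 (Meta DP: necessary and sufficient conditions).** Under Assumption 3.1, the following hold for every $\lambda\ge0$.

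**(1) Value process.** $\mathcal V_t(y^{t-1})=V_t(\widehat\xi_t[y^{t-1}])$ for all $t$ and $y^{t-1}$.

**(2) Necessary conditions.**

(2.1) For all $t$ and all $\mu\in\mathcal M(\mathcal M(\mathbb X_t))$,
$$V_t(\mu)=\sup_\alpha G_t(\mu,\alpha).\tag{III.8}$$
In particular, the maximization at time $t$ involves $y^{t-1}$ only through $\widehat\xi_t$.

(2.2) If $C_{FB,n}(\kappa)$ is attained, then it is attained by a separated strategy $\pi^o$. If $\lambda$ is a Lagrange multiplier of the constraint, then for every $t$ the kernel used by $\pi^o$ attains the supremum in (III.8) at $\mu=\widehat\Xi_t$, almost surely.

**(3) Verification.**

(3.1) Any solution $(W_t)$ of the recursion (III.8) with $W_{n+1}=0$ equals $(V_t)$. It satisfies $W_t(\widehat\xi_t[y^{t-1}])\ge J_t^\pi(y^{t-1})$ for all reduced $\pi$, all $t$ and all $y^{t-1}$.

(3.2) Suppose that a reduced strategy $\pi$, separated or not, attains the supremum in (III.8) at $\mu=\widehat\Xi_t$ almost surely, for every $t$. Then $J_t^\pi(Y^{t-1})=\mathcal V_t(Y^{t-1})$ almost surely for every $t$, so $\pi$ is optimal for the Lagrangian payoff. If also $\pi\in\mathcal P_n(\kappa)$ and $\lambda(\mathbf E^\pi c_n-n\kappa)=0$, then $\pi$ attains $C_{FB,n}(\kappa)$.

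*Proof.* **(1)** Take the supremum in (III.7). The meta state $\widehat\xi_t$ does not depend on $\pi_t,\dots,\pi_n$, and every tail arises from kernels that ignore $y^{t-1}$.

**(2.1)** For $t=n$ this is the definition of $V_n$. For $t<n$, fix $\alpha$ in (III.6). It suffices to show that the supremum over the family $(\tau^y)$ equals $G_t(\mu,\alpha)$. We do this by choosing a nearly optimal $\tau^y$ for each $y$.

To make that choice measurable, we first index tails by a Polish space. For any time $s$, let
$$\Theta_s=\prod_{j=s}^n\mathcal M(\mathbb Y_s\times\dots\times\mathbb Y_{j-1}\times\mathbb U_j).$$
For $\theta\in\Theta_s$, let the $j$th kernel of the tail $\tau[\theta]$ be the conditional law of $a$ given $(y_s^{j-1},\xi)$ under the $j$th component of $\theta$, as supplied by (F1). By (III.6), $L_s(\mu,\tau[\theta])$ is Borel in $(\mu,\theta)$.

Given any $(\mu,\tau)$, run (III.2) from $\widehat\xi_s=\mu$ with output densities $p_j(\cdot|\nu_j)$. Let the $j$th component of $\theta$ be the law of $y_s^{j-1}$ followed by the kernel $\nu_j$. Both $\tau_j$ and $\tau[\theta]_j$ are conditional laws of $a$ under this component. By induction on $j$, the two tails therefore generate the same $\nu_j$ almost surely, and so have the same payoff from $\mu$. Thus
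$$V_s(\mu)=\sup_{\theta\in\Theta_s}L_s(\mu,\tau[\theta]).$$
By (F2), the composition of $V_s$ with any Borel map is measurable for every completed PM.

Now let $\nu=\mu\otimes\alpha$, $\rho(dy)=p_t(y|\nu)\,dy$ and $F(y)=V_{t+1}(\widehat{\mathbf T}_{t+1}(y,\nu))$. Since $L_{t+1}\le V_{t+1}$, every tail starting with $\alpha$ has payoff at most $G_t(\mu,\alpha)$. For the converse we may assume $G_t(\mu,\alpha)>-\infty$, so that the negative part of $F$ is $\rho$-integrable. Apply (F2) to $f(y,\theta)=L_{t+1}(\widehat{\mathbf T}_{t+1}(y,\nu),\tau[\theta])$ and take $\tau^y=\tau[\theta_k(y)]$. The resulting payoff is at least
$$r_t(\nu)+\int\min\{F,k\}\,d\rho-1/k,$$
which tends to $G_t(\mu,\alpha)$ by monotone convergence.

The remaining parts rest on one chain of inequalities. For a reduced $\pi$, write $\alpha_t=\pi_t(\cdot|\cdot,y^{t-1})$. By (III.6)–(III.8),
$$J_t^\pi(y^{t-1})=r_t(\nu_t)+\int J_{t+1}^\pi(y^t)\,p_t(y_t|\nu_t)\,dy_t\;\le\;G_t(\widehat\xi_t,\alpha_t)\;\le\;V_t(\widehat\xi_t),\tag{III.9}$$
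where $J_{n+1}^\pi=0$. The first inequality integrates $J_{t+1}^\pi(y^t)\le V_{t+1}(\widehat\xi_{t+1})$.

**(2.2)** Apply Theorem 3.3 to an optimal $P$ to obtain $\pi^o$. If $\lambda$ is a multiplier, then Lemma 3.2(3) and feasibility give
$$J_1^{\pi^o}=C_{FB,n}(\kappa)-\lambda\mathbf E^{\pi^o}c_n\ge C_{FB,n}(\kappa)-\lambda n\kappa=\mathcal V_1.$$
So the two ends of (III.9) are equal and finite at $t=1$. At any history where they are equal and finite, both inequalities are equalities. The second says that $\alpha_t$ attains the supremum. The first says that $J_{t+1}^{\pi^o}(y^t)$ and $V_{t+1}(\widehat\xi_{t+1})$ are equal and finite for almost every $y_t$. Induction on $t$ proves the claim.

**(3.1)** The recursion determines $W_t$ from $W_{t+1}$, so $W_t=V_t$ by (2.1). The inequality is (III.9).

**(3.2)** By hypothesis, the second inequality in (III.9) is almost surely an equality. So is the first, provided $J_{t+1}^\pi(Y^t)=V_{t+1}(\widehat\Xi_{t+1})$ almost surely. Descending from $t=n$ gives $J_t^\pi(Y^{t-1})=\mathcal V_t(Y^{t-1})$ almost surely for all $t$.

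For the last assertion, take any $P\in\mathcal P_n(\kappa)$ and let $\sigma$ be given by Theorem 3.3. Then
$$I^P(A^n\to Y^n)\le I^\sigma(A^n\to Y^n)=J_1^\sigma+\lambda\mathbf E^\sigma c_n\le J_1^\pi+\lambda n\kappa=I^\pi(A^n\to Y^n).\qquad\blacksquare$$

**Remark 3.6 (Relation to the printed statement).** The parts of Theorem 3.5 are numbered as in [1, Thm. 3.6]. We read that statement as follows.

- The infimum in [1, Def. 3.5] is a supremum, and the inequality in its part (3.1) is reversed accordingly. The problem and the DP equations in [1] are maximizations.
- The future terms in its part (1) are averaged over the future outputs.
- The continuation value is evaluated at the meta state produced by the candidate kernel, as written explicitly in [1, Thm. 3.7].
- In [1, Def. 3.5] the value is finite and $\lambda$ is the multiplier of the constraint. We use this only for the second sentence of (2.2).
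- Attainment in (2.2) is almost sure, because it can fail at meta states that are never reached. For example, take $n=1$, a constant output, $\mathbb X_1=\{0,1\}$, $X_1=0$, $\mathbb A_1=\{1,2,\dots\}$, $\gamma_1(x,a)=x/a$, $\kappa=0$ and $\lambda=1$. Every strategy is optimal, but (III.8) has no maximizer at $\mu=\delta_{\delta_1}$.

**Remark 3.7 (Memoryless channels).** If each state space is a single point, then $Z_t$ is constant and $\sigma_t$ is the marginal law of $A_t$. Identity (III.3) is then the familiar reason why feedback does not increase the capacity of a memoryless channel.

## IV. Conclusion

For finite-horizon POMDPs with observation densities, separation follows from a transformation that applies to every strategy. One conditions the action on $\Xi_t$ and on the belief of a receiver who remembers only that belief. This preserves each expected stage cost and adds $I^P(Y^{t-1};Y_t|Z_t)$ to each stage of the directed information. Dynamic programming is needed only to characterize the value, and the necessary and sufficient conditions are the equality cases of the single chain (III.9).
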